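# MULTILEVEL SUBSPACE CORRECTION WITH THE LEVELS IN ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multigrid is shown to converge uniformly without any cycle structure. The setting is a symmetric second-order elliptic problem with a smooth coefficient, discretized by linear elements on nested quasi-uniform meshes. Every sequence of standard smoothing steps that visits each level at least once contracts the error in the energy norm. The bound on the contraction factor is independent of the mesh size, the order of the visits, and their number.

The same holds when nodal relaxations of different levels are interleaved arbitrarily, provided that no node is relaxed more than a fixed number of times while another node of its own level waits. A one-dimensional example shows that this proviso cannot be omitted. With a sufficiently small fixed damping factor, uniform convergence persists under unbounded delays, as long as each subspace reads an actual iterate and has one correction outstanding at a time. The proofs add a third parameter to the two in Xu's theory and bound it by a variation estimate in which every level has its own clock.

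**Key words.** multigrid, subspace correction, chaotic relaxation, products of projections, strengthened Cauchy–Schwarz inequality

**AMS subject classifications.** 65N55, 65F10, 65Y05

## 1. Introduction

Let $A$ be a symmetric positive definite (SPD) operator on a finite-dimensional space $\mathcal V$, and consider the equation

$$Au=f. \tag{1.1}$$

Xu [17] showed that many iterative methods for (1.1) are assembled from a single operation. Given a decomposition $\mathcal V=\sum_i\mathcal V_i$, orthogonal projections $Q_i$ onto $\mathcal V_i$, and subspace solvers $R_i$, one adds $R_iQ_i$ times the residual to the current approximation. This multiplies the error by $I-T_i$, where $T_i=R_iQ_iA$. Xu bounded the convergence rate by two parameters, $K_0$ and $K_1$.

Neither parameter depends on the numbering of the subspaces. Xu's bound therefore holds for every order that visits each subspace once. We ask whether the order can be left entirely free, with repetitions. Call a sequence $i_1,\dots,i_m$ an *epoch* if it contains every index. Is

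$$E=(I-T_{i_m})\cdots(I-T_{i_1})$$

a contraction, uniformly over all epochs? The question arises whenever a cycle is chosen adaptively or the levels are served by processors of different speeds.

If subspaces are repeated up to $r$ times, Xu's theorem applies with $rK_1$ in place of $K_1$, and its bound degenerates. Some degeneration is unavoidable in general. Although no exact correction increases the energy, a long product of just three projections can turn a vector through a right angle with almost no loss of norm [10]. Extra corrections can thus move the error away from a subspace just before that subspace is visited.

We prove that the multigrid hierarchy excludes this behavior. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polyhedron, and let $a$ be smooth and positive on $\bar\Omega$. Let $\mathcal M_1\subset\dots\subset\mathcal M_J=\mathcal V\subset H_0^1(\Omega)$ be linear finite element spaces on nested quasi-uniform meshes of sizes comparable to $h_k=2^{-k}$. With the $L^2$ inner product, define

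$$(Av,w)=\int_\Omega a\nabla v\cdot\nabla w\,dx. \tag{1.2}$$

We use two decompositions.

- The *level decomposition* consists of the spaces $\mathcal M_k$, with SPD smoothers $R_k$ spectrally equivalent to $h_k^2I$. Richardson, damped Jacobi, and symmetric Gauss–Seidel smoothers qualify.
- The *nodal decomposition* consists of the spans of the individual nodal basis functions of all levels, with exact solvers.

A sequence of nodal indices is *$q$-fair*, where $q\ge1$, if every consecutive subsequence in which some node of a level occurs more than $q$ times contains all nodes of that level. This imposes no relation between different levels. As in [17], $\omega_1$ denotes the largest eigenvalue of any $T_i$.

**Theorem 1.1.** *For problem (1.2) there is a constant $c>0$, depending only on $\Omega$, $a$, and the mesh and smoother constants, such that (a)–(c) hold.*

(a) *For the level decomposition with $\omega_1<2$, every epoch satisfies $\|E\|_A^2\le1-c(2-\omega_1)$.*

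(b) *For the nodal decomposition, every $q$-fair epoch satisfies $\|E\|_A^2\le1-c/q^2$.*

(c) *Let the corrections be damped by $\omega$ and delayed as in Algorithm 2.1. For the level decomposition assume $\omega\le c$. For the nodal decomposition assume a $q$-fair sequence and $\omega\le c/q^2$. If the $m$ steps form $n$ consecutive epochs, then, however long the delays,*
$$\|u-u^m\|_A^2\le(1+c\omega)^{-n}\|u-u^0\|_A^2 .$$

(d) *Fairness cannot be omitted. For $\Omega=(0,1)$, $a=1$, and uniform meshes, the supremum of $\|E\|_A$ over all nodal epochs tends to $1$ as $J\to\infty$.*

The results for the level decomposition use only the norm equivalence and the strengthened Cauchy–Schwarz inequality of [17]. They hold for any hierarchy with these two properties.

The idea of the proof is as follows. A step on level $k$ advances a clock on each level $j\le k$ by $h_k^2$. The level-$j$ component of the error has two representations. The first involves only the error on levels $\ge j$, and shows that the component moves slowly as measured by its clock. The second involves only the residual on levels $\le j$, and shows that the component is small at some moment in each clock interval of length $h_j^2$. Both statements hold up to contributions from distant levels, which can be absorbed. Together they bound the quadratic variation of the error, whatever the number of steps.

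Section 2 defines the algorithm, and §3 gives the abstract convergence theory. Sections 4 and 5 treat the two decompositions. Section 6 proves (d), and the Appendix supplies a locality estimate. Related work is discussed at the end of each section.

## 2. Subspace correction methods with a schedule

We write $x\lesssim y$ for $x\le Cy$, and $x\eqsim y$ if also $y\lesssim x$. These constants never depend on $J$, $q$, $\omega$, or the sequence of corrections.

### 2.1. Notation

Let each $R_i$ be SPD on $\mathcal V_i$. Put $(v,w)_A=(Av,w)$ and

$$|v|_i^2=(T_iv,v)_A=(R_iQ_iAv,Q_iAv).$$

Let $K_0$ be a constant such that every $v$ has a decomposition $v=\sum v_i$, $v_i\in\mathcal V_i$, with $\sum(R_i^{-1}v_i,v_i)\le K_0\|v\|_A^2$. By [17, (4.5)] and the definition of $\omega_1$,

$$\|v\|_A^2\le K_0\sum_i|v|_i^2\quad(v\in\mathcal V),\qquad \|w\|_A^2\le\omega_1(R_i^{-1}w,w)\quad(w\in\mathcal V_i). \tag{2.1}$$

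A *schedule* is a finite sequence of indices $i_1,\dots,i_m$, and a *stretch* is a consecutive subsequence. For a step $t$, let $t^-$ be the last earlier step with the same index, or $0$ if there is none.

### 2.2. The algorithm

**Algorithm 2.1.** *Given $u^0$ and $0<\omega\le1$, set*
$$u^t=u^{t-1}+\omega R_{i_t}Q_{i_t}(f-Au^{\sigma_t}),\qquad t=1,\dots,m,$$
*where the integers $\sigma_t$ are arbitrary subject to $t^-\le\sigma_t\le t-1$.*

Thus each subspace reads an iterate, computes a correction, adds it at some later time, and then reads again. Any number of other corrections may intervene. Residuals assembled from pieces of different iterates are not covered.

*Example 2.1.* With $\sigma_t=t-1$, $\omega=1$, and each index used once, we obtain the successive method of [17]. Allowing repeated levels gives the V-, W-, and F-cycles with any numbers of smoothing steps, as well as sequences with no recursive structure.

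*Example 2.2.* If all corrections of a pass use the iterate from the start of that pass, we obtain the damped parallel method.

*Example 2.3.* Suppose that each level performs one complete nodal sweep after another, in orders that may change between sweeps. Every interleaving of these sweeps is $2$-fair.

*Bibliographic comments.* Recursive cycles are usually analyzed by induction over the levels, and a family of them is studied in [1]. Adaptive orders appear in Rüde [13]. Griebel and Oswald [8] analyze greedy and random orders, using the rule by which the next subspace is selected.

The closest result on delays is that of Tai and Tseng [15]. It covers multilevel decompositions, but assumes a bound on the delays and on the time between updates, and this bound enters the estimates. The recent analysis of Carson and Ma [3] also assumes bounded delays. Wolfson-Pou and Chow [16] used a model like Algorithm 2.1 and observed grid-independent convergence experimentally for variants of additive multigrid. The classical criterion of Chazan and Miranker [4] allows unbounded delays, but requires the entrywise absolute value of the iteration matrix to have spectral radius below one. It fails for the nodal decomposition, whose generating functions are linearly dependent.

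## 3. Convergence theory

Consider a stretch, renumbered as $1,\dots,m$. A *path* on it is any sequence $v^0,\dots,v^m$ in $\mathcal V$ such that

$$w_t:=v^{t-1}-v^t\in\mathcal V_{i_t}.$$

A path need not come from an algorithm. Define its *dissipation* by

$$\mathcal D_\omega=\sum_{t=1}^m\Big(\omega^{-1}(R_{i_t}^{-1}w_t,w_t)+\omega|v^{t-1}|_{i_t}^2\Big).$$

The times $t$ with $i_t=i$ cut $[0,m]$ into closed intervals $W$, the *waiting intervals* of $i$. Define the *oscillation* of the path by

$$\mathcal O=\sum_i\sum_W\max_{s,t\in W}|v^s-v^t|_i^2 .$$

Our third parameter is a constant $K_2$ such that

$$\mathcal O\le K_2\,\mathcal D_\omega \tag{3.1}$$

for all $\omega\in(0,1]$ and all paths on all stretches of the schedule.

**Theorem 3.1 (convergence without delays).** *If the schedule is an epoch and $\omega_1<2$, then*
$$\|E\|_A^2\le1-\frac{2-\omega_1}{K_0(1+\sqrt{2K_2})^2}.$$

*Proof.* Let $v^t=(I-T_{i_t})v^{t-1}$ and $b=\sum_t|v^{t-1}|_{i_t}^2$. Then $\mathcal D_1=2b$, and (2.1) gives

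$$\|v^0\|_A^2-\|v^m\|_A^2=\sum_t\big(2|v^{t-1}|_{i_t}^2-\|w_t\|_A^2\big)\ge(2-\omega_1)b.$$

If $t$ is the first occurrence of $i$, then $0$ and $t-1$ lie in the same waiting interval of $i$. Hence

$$\Big(\sum_i|v^0|_i^2\Big)^{1/2}\le\sqrt b+\sqrt{\mathcal O}\le(1+\sqrt{2K_2})\sqrt b .$$

The first inequality in (2.1) completes the proof. □

**Theorem 3.2 (convergence with delays).** *Suppose that the schedule consists of $n$ consecutive epochs and that $\omega(\omega_1+2K_2)\le\frac12$. Then Algorithm 2.1 satisfies*
$$\|u-u^m\|_A^2\le\Big(1+\frac{\omega}{6K_0+1}\Big)^{-n}\|u-u^0\|_A^2 .$$

*Proof.* The errors $v^t=u-u^t$ form a path with $w_t=\omega T_{i_t}v^{\sigma_t}$. The $t$th term of $\mathcal D_\omega$ is

$$\delta_t=\omega\big(|v^{\sigma_t}|_{i_t}^2+|v^{t-1}|_{i_t}^2\big).$$

By (2.1), $\|w_t\|_A^2\le\omega\omega_1\delta_t$. Polarization of $2(w_t,v^{t-1})_A$ then gives

$$\|v^{t-1}\|_A^2-\|v^t\|_A^2\ge(1-\omega\omega_1)\delta_t-\omega|v^{\sigma_t}-v^{t-1}|_{i_t}^2. \tag{3.2}$$

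Let epoch $\nu$ end at time $t_\nu$ and have dissipation $D_\nu$. Put $t_0=0$ and $D_0=0$. For a step $t$ in epoch $\nu$, the interval $[t^-,t]$ is a waiting interval in the stretch formed by epochs $\nu-1$ and $\nu$. It contains both $\sigma_t$ and $t-1$. By (3.1), the last terms in (3.2) therefore sum over epoch $\nu$ to at most $\omega K_2(D_{\nu-1}+D_\nu)$. Consequently $\Phi_\nu=\|v^{t_\nu}\|_A^2+\omega K_2D_\nu$ satisfies

$$\Phi_{\nu-1}-\Phi_\nu\ge(1-\omega\omega_1-2\omega K_2)D_\nu\ge\tfrac12D_\nu. \tag{3.3}$$

If $t$ is the last occurrence of $i$ in epoch $\nu$, then

$$|v^{t_\nu}|_i\le|v^{t-1}|_i+|v^{t-1}-v^t|_i+|v^t-v^{t_\nu}|_i .$$

The two differences belong to different waiting intervals, unless the second is zero. Since $\omega K_2\le\frac14$, we obtain

$$\|v^{t_\nu}\|_A^2\le K_0\big(\omega^{-1/2}+\sqrt{2K_2}\big)^2D_\nu\le3K_0D_\nu/\omega .$$

Thus $\Phi_\nu\le(3K_0/\omega+\frac14)D_\nu$. With (3.3), this gives $\Phi_{\nu-1}\ge\big(1+\omega/(6K_0+1)\big)\Phi_\nu$. □

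*Bibliographic comments.* Theorem 3.1 is modeled on Fundamental Theorem II of [17]. Inequalities that bound displacement by energy loss were studied for products of projections by Sakai [14]. Condition (3.1) is of that kind, but each subspace is observed at its own times and the path is arbitrary.

## 4. Multilevel methods

Let $\mathcal M_1\subset\dots\subset\mathcal M_J=\mathcal V$ be any nested spaces. Put $Q_0=0$, $\tilde Q_k=Q_k-Q_{k-1}$, and $h_k=\eta^k$ for a fixed $\eta\in(0,1)$. We assume that, for some $\gamma\in(0,1)$,

$$\|v\|_A^2\eqsim\sum_kh_k^{-2}\|\tilde Q_kv\|^2, \tag{H1}$$

$$|(\tilde Q_jv,\tilde Q_lw)_A|\lesssim\gamma^{|j-l|}h_j^{-1}h_l^{-1}\|v\|\,\|w\|, \tag{H2}$$

$$(R_kv,v)\eqsim h_k^2\|v\|^2\qquad(v\in\mathcal M_k). \tag{H3}$$

For problem (1.2), (H1) is [17, Lemma 6.7] combined with the inverse and approximation inequalities [17, (5.4), (5.6)]. Condition (H2) is [17, Lemma 6.1] combined with the inverse inequality. Conditions (H1) and (H3) imply $K_0\lesssim1$ and $\omega_1\lesssim1$.

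### 4.1. Two representations of the error

Let $\mathcal H$ be a Hilbert space containing $\mathcal V$, with the same inner product, and regard the $Q_k$ as operators on $\mathcal H$. One may take $\mathcal H=\mathcal V$ here. In §5 we take $\mathcal H=L^2(\Omega)$.

For $v\in\mathcal V$, define the scaled components of the error and of the residual by

$$X_l=h_l^{-1}\tilde Q_lv,\qquad Z_l=h_l\tilde Q_lAv .$$

Then $Z=GX$, where $G$ is the block matrix on $\mathcal H^J$ with entries

$$G_{jl}=h_jh_l\tilde Q_jA\tilde Q_l+\delta_{jl}(I-\tilde Q_l).$$

By (H1), $G$ is spectrally equivalent to the identity. By (H2), $\|G_{jl}\|\lesssim\gamma^{|j-l|}$.

**Lemma 4.1.** *There are a block lower triangular matrix $L$ and an invertible block upper triangular matrix $U$ with $U=LG$. For some fixed $\theta<1$, each $M\in\{G,L,U,U^{-1}\}$ satisfies $\|M_{jl}\|\lesssim\theta^{|j-l|}$.*

*Proof.* Let $G^{(j)}$ be the leading $j\times j$ section of $G$, and let $F^{(j)}$ be its inverse. Fix $l_0$ and put $\Lambda=\operatorname{diag}(\beta^{|l-l_0|})$, where $1<\beta<1/\gamma$. Then

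$$\|\Lambda G^{(j)}\Lambda^{-1}-G^{(j)}\|\lesssim\sum_{n\ge1}(\beta^n-1)\gamma^n .$$

For a fixed $\beta$ close enough to $1$, a Neumann series gives $\|\Lambda F^{(j)}\Lambda^{-1}\|\lesssim1$. Hence $\|F^{(j)}_{ll_0}\|\lesssim\beta^{-|l-l_0|}$.

Let row $j$ of $L$ be the last row of $F^{(j)}$, extended by zeros. Then $U=LG$ is upper triangular with identity diagonal blocks. So is its inverse, whose remaining entries are

$$(U^{-1})_{lj}=-\sum_{l'<j}F^{(j-1)}_{ll'}G_{l'j},\qquad l<j. \tag{4.1}$$

Indeed, $G$ maps the column so defined to a column that vanishes in the rows above $j$, and $L$ preserves this property. Products of exponentially decaying matrices decay exponentially, which proves the bounds. □

We set $Y=UX=LZ$. Thus

$$Y_j=\sum_{l\ge j}U_{jl}X_l=\sum_{l\le j}L_{jl}Z_l . \tag{4.2}$$

### 4.2. A variation estimate

For a sequence $g=(g^0,\dots,g^m)$ in a Hilbert space, put

$$\operatorname{Var}(g)^2=\max_{t_0<\dots<t_r}\sum_{\nu=1}^r\|g^{t_\nu}-g^{t_{\nu-1}}\|^2 .$$

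Let $\Sigma\subset\{0,\dots,m\}$ be a set of sampling times. Let $s(t)$ be the last element of $\Sigma$ not exceeding $t$, or the first element of $\Sigma$ if there is no such element. If $\Sigma$ is empty, let $s(t)=0$. Define $(Sg)^t=g^{s(t)}$. The maximal intervals $\Gamma$ on which $s$ is constant are called *segments*.

Seminorms $[\,\cdot\,]_1,\dots,[\,\cdot\,]_J$ on sequences in $\mathcal H$ are *admissible* if, for every $\Sigma$ and some fixed $\theta<1$,

$$[Sg]_j\le[g]_j, \tag{N1}$$

$$[Sg]_j^2\lesssim\sum_{s\in\Sigma}\|g^s\|^2, \tag{N2}$$

$$[g-Sg]_j^2\lesssim\sum_\Gamma\Big(\sum_{t-1,\,t\in\Gamma}\|g^t-g^{t-1}\|\Big)^2, \tag{N3}$$

$$[M_{jl}g]_j\lesssim\theta^{|j-l|}[g]_l\qquad\big(M\in\{G,L,U,U^{-1}\}\big). \tag{N4}$$

**Lemma 4.2.** *The choice $[g]_j=\operatorname{Var}(g)$ is admissible.*

*Proof.* Property (N1) holds because $s$ is nondecreasing. Property (N2) holds with constant $4$, because each sample enters at most two nonzero increments of a partition. Property (N4) follows from Lemma 4.1.

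For (N3), let $b_\Gamma$ denote the inner sum. On $\Gamma$, the sequence $g-Sg$ has norm at most $b_\Gamma$. The increments of a partition that stay inside $\Gamma$ contribute at most $b_\Gamma^2$. At most two other increments have an endpoint in $\Gamma$. Thus (N3) holds with constant $5$. □

The next estimate is the core of the paper. The remainder $e$ is needed only in §5.

**Proposition 4.3.** *Assume (H1) and (H2), and let the seminorms be admissible. Let $v^0,\dots,v^m\in\mathcal V$, with component sequences $X_l$ and $Z_l$. For each $t$ in a set $\mathcal C\subset\{1,\dots,m\}$, let a level $k_t$ and a vector $c_t\in\mathcal M_{k_t}$ be given. For $0<\tau\le1$ put*
$$\mu_t=\tau h_{k_t}^2,\qquad e^t=v^t-v^0+\sum_{s\in\mathcal C,\ s\le t}c_s .$$
*Then, uniformly in $\tau$,*
$$\sum_l\big([X_l]_l^2+[Z_l]_l^2\big)\lesssim\sum_{t\in\mathcal C}\Big(\mu_t^{-1}\|c_t\|^2+\mu_t\|Q_{k_t}Av^{t-1}\|^2\Big)+\sum_l[h_l^{-1}\tilde Q_le]_l^2 .$$

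*Proof.* Denote the left side by $\Xi^2$. By orthogonality, the right side equals $\sum_l\alpha_l^2$, where

$$\alpha_l^2=\sum_{t\in\mathcal C,\ k_t\ge l}\Big(\mu_t^{-1}\|\tilde Q_lc_t\|^2+\mu_t\|\tilde Q_lAv^{t-1}\|^2\Big)+[h_l^{-1}\tilde Q_le]_l^2 .$$

Let $N$ be a positive integer, to be chosen at the end, and fix a level $j$.

*The clock of level $j$.* Give step $t$ the weight $\mu_t$ if $t\in\mathcal C$ and $k_t\ge j$, and weight zero otherwise. No weight exceeds $h_j^2$. Starting from the left, divide the steps into blocks, closing a block as soon as its weight reaches $h_j^2$. Each closed block has weight in $[h_j^2,2h_j^2)$. The steps left over have total weight below $h_j^2$.

In each closed block, choose among the steps of positive weight one that minimizes

$$\sum_{j-N\le l\le j}\|\tilde Q_lAv^{t-1}\|^2 .$$

Let $\Sigma$ consist of the corresponding times $t-1$. The steps inside any segment have total weight at most $4h_j^2$.

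*The residual at the sampling times.* A minimum does not exceed a weighted mean. Hence, for $j-N\le l\le j$,

$$\sum_{s\in\Sigma}\|Z_l^s\|^2\le\frac{h_l^2}{h_j^2}\sum_{t\in\mathcal C,\ k_t\ge j}\mu_t\sum_{j-N\le l'\le j}\|\tilde Q_{l'}Av^{t-1}\|^2 .$$

By (N2),

$$[SZ_l]_l\lesssim\eta^{-N}\sum_{j-N\le l'\le j}\alpha_{l'} . \tag{4.3}$$

*The error between the sampling times.* Let $j\le l\le j+N$. The sequence $\bar X_l=X_l-h_l^{-1}\tilde Q_le$ changes only at steps $t\in\mathcal C$ with $k_t\ge l$, where its increment is $-h_l^{-1}\tilde Q_lc_t$. All these steps have weight $\mu_t$. By (N3) and the Cauchy–Schwarz inequality on each segment,

$$[\bar X_l-S\bar X_l]_l^2\lesssim\frac{4h_j^2}{h_l^2}\sum_{t\in\mathcal C,\ k_t\ge l}\mu_t^{-1}\|\tilde Q_lc_t\|^2 .$$

Applying (N1) to the part containing $e$, we get

$$[X_l-SX_l]_l\lesssim\eta^{-N}\alpha_l . \tag{4.4}$$

*Combining the two.* Sampling commutes with operators on $\mathcal H$. By (4.2),

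$$Y_j=SY_j+(Y_j-SY_j)=\sum_{l\le j}L_{jl}\,SZ_l+\sum_{l\ge j}U_{jl}\,(X_l-SX_l).$$

Apply (N4) to each term. Use (4.3) and (4.4) when $|l-j|\le N$, and (N1) otherwise. This gives

$$[Y_j]_j\le C_N\sum_{|l-j|\le N}\alpha_l+C\sum_{|l-j|>N}\theta^{|l-j|}\big([X_l]_l+[Z_l]_l\big),$$

where $C$ does not depend on $N$.

Since $X=U^{-1}Y$ and $Z=GX$, property (N4) and Young's convolution inequality give $\Xi^2\lesssim\sum_j[Y_j]_j^2$. A second use of Young's inequality yields

$$\Xi\le C_N'\Big(\sum_l\alpha_l^2\Big)^{1/2}+C'\theta^N\,\Xi .$$

Choose $N$ with $C'\theta^N\le\frac12$. Since $\Xi$ is finite, the last term can be absorbed. □

### 4.3. Arbitrary sequences of levels

**Theorem 4.4.** *Under (H1)–(H3), the level decomposition satisfies $K_2\lesssim1$ for every schedule.*

*Proof.* Given a path, apply Proposition 4.3 with the seminorm $\operatorname{Var}$, with all steps in $\mathcal C$, and with $k_t=i_t$, $c_t=w_t$, $\tau=\omega$. Then $e=0$, and (H3) gives $\sum_l\operatorname{Var}(Z_l)^2\lesssim\mathcal D_\omega$. Also by (H3),

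$$|v^s-v^t|_k\lesssim h_k\|Q_kA(v^s-v^t)\|\le\sum_{l\le k}\eta^{k-l}\|Z_l^s-Z_l^t\| .$$

The waiting intervals of $k$ do not overlap. By Minkowski's and Young's inequalities,

$$\mathcal O\lesssim\sum_k\Big(\sum_{l\le k}\eta^{k-l}\operatorname{Var}(Z_l)\Big)^2\lesssim\mathcal D_\omega .\qquad\square$$

With Theorems 3.1 and 3.2, this proves Theorem 1.1(a) and the level case of (c).

*Remark 4.1.* Without delays, the smoothers may be nonsymmetric or nonlinear, and may change from visit to visit. It suffices that a step on level $k$ satisfy $w_t\in\mathcal M_k$ and
$$h_k^{-2}\|w_t\|^2+h_k^2\|Q_kAv^{t-1}\|^2\lesssim\|v^{t-1}\|_A^2-\|v^t\|_A^2 .$$
Indeed, take $R_k=h_k^2I$ in the definition of $\mathcal D_1$. Then $\mathcal D_1$ is bounded by a multiple of the energy loss, and the first-occurrence argument of Theorem 3.1 gives $\|v^0\|_A^2\lesssim\mathcal D_1$ on every epoch.

*Bibliographic comments.* See [17, §6] for the history of (H1) and (H2), and [2] for uniform V-cycle estimates of the same period. The conjugation in Lemma 4.1 is the device of Combes and Thomas [5]. Our model for Proposition 4.3 was the parabolic embedding of $H^1(0,T;L^2)\cap L^2(0,T;D(A))$ into $C([0,T];D(A^{1/2}))$ [12]. Here the levels share no common time variable, and (4.2) takes the place of the spectral decomposition.

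## 5. Nodal corrections

We return to problem (1.2), with $\eta=\frac12$ and $\mathcal H=L^2(\Omega)$. Let $\phi_{k,p}$ be the nodal basis function of node $p$ on level $k$, normalized in $L^2$. By scaling and quasi-uniformity,

$$\|\phi_{k,p}\|_A\eqsim h_k^{-1},\qquad |v|_{k,p}\eqsim h_k|(Av,\phi_{k,p})|,\qquad\sum_p(g,\phi_{k,p})^2\eqsim\|Q_kg\|^2 . \tag{5.1}$$

We have $\omega_1=1$, and (H1) gives $K_0\lesssim1$.

The nodes of a level are now observed at different times, between which the other levels may do any amount of work. A direct use of $\operatorname{Var}$ would lose logarithmic factors in the number of nodes. We avoid this by localizing the variation in space.

### 5.1. Localized variation

**Lemma 5.1.** *There are $\theta<1$ and $\epsilon>0$ with the following property. If $M$ is one of $G$, $L$, $U$, $U^{-1}$, $\operatorname{diag}(\tilde Q_l)$, then*
$$M_{jl}=\sum_{n=0}^jM_{jl}^{(n)},\qquad\|M_{jl}^{(n)}\|\lesssim\theta^{|j-l|}2^{-\epsilon(j-n)},$$
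*where $M_{jl}^{(n)}$ enlarges supports by a distance of at most $Ch_n$.*

The proof is in the Appendix. Letting $B$ run over the half-open dyadic cubes of side $h_n$, define

$$\operatorname{Var}_n(g)^2=\sum_B\operatorname{Var}(1_Bg)^2,$$

$$[g]_j=\inf\Big\{\sum_{n=0}^j(1+j-n)\operatorname{Var}_n(g_n):\ g=\sum_{n=0}^jg_n\Big\}. \tag{5.2}$$

Note that $\operatorname{Var}_n\le\operatorname{Var}_{n+1}$ and $[g]_j\le\operatorname{Var}_j(g)$.

**Lemma 5.2.** *The seminorms (5.2) are admissible, and $[\tilde Q_lg]_l\lesssim[g]_l$.*

*Proof.* Apply (N1)–(N3) for $\operatorname{Var}$ to $1_Bg$ and sum over $B$, using Minkowski's inequality for (N3). This proves these properties for each $\operatorname{Var}_n$, and hence for (5.2).

If $T$ enlarges supports by at most $Ch_n$, then $1_BT=1_BT1_{B^*}$, where $B^*$ is a union of boundedly many cubes near $B$. Thus $\operatorname{Var}_n(Tg)\lesssim\|T\|\operatorname{Var}_n(g)$.

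Now let $g=\sum_{n'\le l}g_{n'}$ and $\nu=\min(n,n')$. Then

$$\operatorname{Var}_\nu\big(M_{jl}^{(n)}g_{n'}\big)\lesssim\theta^{|j-l|}2^{-\epsilon(j-n)}\operatorname{Var}_{n'}(g_{n'}),$$

$$1+j-\nu\le(1+j-n)(1+|j-l|)(1+l-n').$$

Summing over $n$ and $n'$ and taking the infimum gives $[M_{jl}g]_j\lesssim(1+|j-l|)\theta^{|j-l|}[g]_l$. This implies (N4) with a larger $\theta<1$. It also gives the bound for $\tilde Q_l$. □

**Lemma 5.3.** *Let $0=t_0<\dots<t_r=m$ and $l\le k$. Then*
$$\sum_{\nu=1}^r\sum_p\max_{s,t\in[t_{\nu-1},t_\nu]}(g^s-g^t,\phi_{k,p})^2\lesssim(1+k-l)^2[g]_l^2 .$$

*Proof.* The left side is the square of a seminorm, and $1+k-n\le(1+k-l)(1+l-n)$. It therefore suffices to bound it by $C(1+k-n)^2\operatorname{Var}_n(g)^2$ for each $n\le l$. At the cost of a factor $4$, we may take $t=t_{\nu-1}$.

Fix $\nu$ and a cube $B$ of side $h_n$. The cube contains fewer than $2^b$ nodes of level $k$, where $b\lesssim1+k-n$. Their basis functions are supported in a union $B^*$ of boundedly many cubes. Number these nodes so that their maximizing times satisfy $s_1\le s_2\le\cdots$, and put $s_0=t_{\nu-1}$.

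By the binary expansion of $i$, the difference $g^{s_i}-g^{s_0}$ is a sum of increments

$$\Delta_{\lambda,\kappa}=g^{s_{2^\lambda\kappa}}-g^{s_{2^\lambda(\kappa-1)}},$$

with at most one for each $\lambda=0,\dots,b-1$. By the Cauchy–Schwarz inequality and (5.1), the nodes in $B$ contribute at most

$$Cb\sum_{\lambda<b}\sum_\kappa\|1_{B^*}\Delta_{\lambda,\kappa}\|^2 .$$

For fixed $\lambda$, the time intervals that occur for the various $\kappa$ and $\nu$ do not overlap. The sum over $\nu$ is thus at most $Cb^2\operatorname{Var}(1_{B^*}g)^2$. Summation over $B$ completes the proof. □

### 5.2. Fair schedules

**Theorem 5.4.** *For problem (1.2), the nodal decomposition satisfies $K_2\lesssim q^2$ for every $q$-fair schedule.*

*Proof.* Every stretch of a $q$-fair schedule is $q$-fair. Fix a stretch and a path on it.

For each level $k$, cut $[0,m]$ from the left into *rounds*. A round closes at the first step by which all nodes of level $k$ have occurred in it. The last round may be unfinished. Before its closing step, a round omits some node. By fairness, each node of level $k$ therefore occurs at most $q$ times in each round of that level.

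Define $\tilde{\mathcal O}$ like $\mathcal O$, but using for the index $(k,p)$ the rounds of level $k$, taken as closed time intervals. A waiting interval of $(k,p)$ lies within two consecutive rounds. Each round overlaps at most $q+1$ of these waiting intervals in more than a point. Hence

$$\mathcal O\le2(q+1)\tilde{\mathcal O}. \tag{5.3}$$

Since $h_kQ_kAv=\sum_{l\le k}2^{l-k}Z_l$, Lemma 5.3 and (5.1) give

$$\tilde{\mathcal O}\lesssim\sum_k\Big(\sum_{l\le k}2^{l-k}(1+k-l)[Z_l]_l\Big)^2\lesssim\sum_l[Z_l]_l^2 . \tag{5.4}$$

We apply Proposition 4.3 with $\mathcal C$ the set of closing steps of all levels. For $t\in\mathcal C$, let $k_t$ be the level of step $t$. Let $c_t$ be the sum of the increments $w_s$ of that level in the round closed by $t$. Put

$$b_k=h_k^{-2}\sum_{s\text{ on level }k}\|w_s\|^2 .$$

By (5.1), $\sum_kb_k\lesssim\omega\mathcal D_\omega$. We estimate the three terms in the proposition in turn.

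*The corrections.* The nodal basis of a level is $L^2$-stable, and each node occurs at most $q$ times in a round. Therefore

$$\sum_{t\in\mathcal C}h_{k_t}^{-2}\|c_t\|^2\lesssim q\sum_kb_k\lesssim q\,\omega\mathcal D_\omega . \tag{5.5}$$

*The residuals.* Let $t$ close a round of level $k$. Each node $p$ occurs at some step $s_p$ of this round, and

$$h_k^2\|Q_kAv^{t-1}\|^2\lesssim\sum_p\Big(|v^{s_p-1}|_{k,p}^2+|v^{s_p-1}-v^{t-1}|_{k,p}^2\Big).$$

Summing over the closing steps gives

$$\sum_{t\in\mathcal C}h_{k_t}^2\|Q_{k_t}Av^{t-1}\|^2\lesssim\omega^{-1}\mathcal D_\omega+\tilde{\mathcal O}. \tag{5.6}$$

*The remainder.* We have $e=-\sum_ke_k$. Here $e_k^t\in\mathcal M_k$ is the sum of the level-$k$ increments up to time $t$ that belong to a round not closed by time $t$. Write $e_k=\sum_p\beta_p\phi_{k,p}$. Each scalar sequence $\beta_p$ vanishes at time $0$ and at the closing steps of level $k$. Using these as sampling times in (N3) for $\operatorname{Var}$, we obtain

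$$\operatorname{Var}(\beta_p)^2\lesssim q\sum_{s:\ i_s=(k,p)}\|w_s\|^2 .$$

At most $d+1$ basis functions of level $k$ are nonzero at any point. Hence, for every $l$,

$$[e_k]_l^2\le\operatorname{Var}_l(e_k)^2\le(d+1)\sum_B\sum_p\|1_B\phi_{k,p}\|^2\operatorname{Var}(\beta_p)^2\lesssim q\,h_k^2b_k .$$

Since $\tilde Q_le_k=0$ for $k<l$, Lemma 5.2 gives

$$\sum_l[h_l^{-1}\tilde Q_le]_l^2\lesssim\sum_l\Big(\sum_{k\ge l}2^{l-k}(qb_k)^{1/2}\Big)^2\lesssim q\,\mathcal D_\omega . \tag{5.7}$$

Now take $\tau=\zeta\omega$ with $0<\zeta\le1$. Proposition 4.3 and (5.4)–(5.7) yield

$$\tilde{\mathcal O}\le C\big(q\zeta^{-1}+\zeta+q\big)\mathcal D_\omega+C\zeta\,\tilde{\mathcal O}.$$

A fixed small $\zeta$ gives $\tilde{\mathcal O}\lesssim q\mathcal D_\omega$. The theorem follows from (5.3). □

With Theorems 3.1 and 3.2, this proves Theorem 1.1(b) and the nodal case of (c). We do not claim that the power of $q$ is optimal.

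*Bibliographic comments.* Griebel [6] interpreted multigrid as Gauss–Seidel iteration on the nodal functions of all levels, which opened the way to other orderings. The binary decomposition in Lemma 5.3 is the classical Rademacher–Menshov argument. A related decomposition gives the logarithmic comparison of successive and parallel methods by Griebel and Oswald [7].

## 6. An unfair schedule

Let $\Omega=(0,1)$ and $a=1$, and let level $k$ have $2^k$ equal intervals. A nodal function of level $j$ is $A$-orthogonal to all but at most three nodal functions of level $k$. The cosines of the remaining angles are at most $2^{-|j-k|/2}$ in absolute value. By [17, Lemma 4.6], the nodal decomposition thus has $K_1\lesssim1$ as well as $K_0\lesssim1$. Nevertheless, the iteration can be stalled.

**Theorem 6.1.** *Let $0<\omega\le1$ and $\epsilon>0$. For every sufficiently large $J$ there is an epoch of nodal corrections, without delays, such that*
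$$\|(I-\omega T_{i_m})\cdots(I-\omega T_{i_1})\|_A>1-\epsilon .$$

*Proof.* Rescale $\Omega$ to $(0,n)$, where $n=2^{J-3}$. The nodes of level $J-3$ are then the integers, and those of level $J$ are the multiples of $\frac18$.

*A family of projections.* Choose $\lambda_1,\dots,\lambda_n\in\{\frac17,\frac13,1,3,7\}$. In the $r$th unit interval, mark the point $r-1+\lambda_r/(1+\lambda_r)$, which is a node of level $J$. Consider all nodal functions of levels at most $J-3$, together with those of level $J$ at unmarked nodes.

A function $\psi\in\mathcal V$ is $A$-orthogonal to this collection exactly when it vanishes at the integers and its slope changes only at marked nodes. Its successive slopes $s_0,\dots,s_n$ then satisfy

$$s_r=-\lambda_rs_{r-1}.$$

The orthogonal complement is therefore a line, spanned by the function $\psi$ with $s_0=1$. Repeated sweeps over the collection converge to the $A$-orthogonal projection onto this line. This follows from [17, Theorem 4.4], applied on the span of the collection.

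Fix an even number $b$ and put $\ell=(n-b)/2$. Take $\lambda_r=\frac17$ in the first $\ell$ intervals and $\lambda_r=7$ in the last $\ell$. Let $\lambda$ be the product of the $b$ middle factors. Since $n$ is even, $s_n=\lambda$. Splitting $\psi$ at $\ell$ and $n-\ell$ gives

$$\psi=\psi_-+\lambda\psi_++\psi_0,\qquad\|\psi_0\|_A\le\sqrt b\;7^{\,b-\ell}.$$

The functions $\psi_-$ and $\psi_+$ are supported in $[0,\ell]$ and $[n-\ell,n]$, and do not depend on the middle factors. They are mirror images up to sign, so they have equal norms. These norms are bounded below.

*Turning the error.* Since $\log3/\log7$ is irrational, the products of integer powers of $3$ and $7$ are dense in $(0,\infty)$. Given $N\ge3$, choose such products $\lambda^{(1)},\dots,\lambda^{(N)}$ with

$$\frac{(\nu-1)\pi}{2N}<\varphi_\nu:=\arctan\lambda^{(\nu)}<\frac{\nu\pi}{2N}.$$

Choose $b$ large enough to represent all of them, padding with factors $1$. Let $\Pi_\nu$ be the corresponding projections, and put $\varphi_0=0$ and $\varphi_{N+1}=\pi/2$. As $J\to\infty$ with $N$ and $b$ fixed,

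$$\frac{(\Pi_N\cdots\Pi_1\psi_-,\psi_+)_A}{\|\psi_-\|_A\|\psi_+\|_A}\longrightarrow\prod_{\nu=0}^N\cos(\varphi_{\nu+1}-\varphi_\nu)\ge\cos^{N+1}\frac\pi N .$$

Take $N$, and then $J$, so large that the left side exceeds $1-\epsilon$. Replace each $\Pi_\nu$ by enough sweeps to preserve this inequality.

*Completing the epoch.* All nodes of levels at most $J-3$ have been visited. Every other nodal function has support of length at most one, and so is $A$-orthogonal to $\psi_-$ or to $\psi_+$. Visit those of the first kind at the beginning of the schedule, and the rest at the end. The inner product above does not change. □

This proves Theorem 1.1(d). Following the schedule by its reversal gives a self-adjoint error operator with spectral radius above $(1-\epsilon)^2$, so the asymptotic rate degenerates as well.

*Bibliographic comments.* Turning a vector by projecting onto slowly rotating lines is the mechanism of Kopecká and Müller [10] and Kopecká and Paszkiewicz [11]. Their subspaces are constructed for that purpose. Theorem 6.1 finds the same mechanism among the standard nodal functions.

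## Appendix: Proof of Lemma 5.1

Complexify $L^2(\Omega)$, and let $\chi_\xi$ be multiplication by $e^{i\xi\cdot x}$. For an operator $T$, put $\partial_\xi T=\chi_\xi T\chi_{-\xi}-T$. We apply this notation to block matrices entrywise. We first show that each matrix in the lemma satisfies

$$\|M_{jl}\|\lesssim\theta^{|j-l|},\qquad\|\partial_\xi M_{jl}\|\lesssim\theta^{|j-l|}(h_j|\xi|)^\epsilon \tag{A.1}$$

for some $\theta<1$ and $\epsilon>0$. Since $\|\partial_\xi T\|\le2\|T\|$, these bounds remain true when $\epsilon$ is decreased.

The mass matrix of level $l$ is uniformly well conditioned and couples only neighboring nodes. By a Neumann series, the entries of its inverse decay exponentially in $|p-p'|/h_l$. The integral kernels of $\tilde Q_l$ and $h_l\nabla\tilde Q_l$ are therefore bounded by $Ch_l^{-d}e^{-c|x-x'|/h_l}$. Schur's test shows that both operators are uniformly bounded and that

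$$\|\partial_\xi\tilde Q_l\|+\|\partial_\xi(h_l\nabla\tilde Q_l)\|\lesssim h_l|\xi| .$$

This gives (A.1) for $\operatorname{diag}(\tilde Q_l)$. Since

$$G_{jl}=(h_j\nabla\tilde Q_j)^*\,a\,(h_l\nabla\tilde Q_l)+\delta_{jl}(I-\tilde Q_l),$$

it also gives $\|\partial_\xi G_{jl}\|\lesssim2^{|j-l|}h_j|\xi|$. In addition, $\|\partial_\xi G_{jl}\|\lesssim\gamma^{|j-l|}$. The geometric mean of these two bounds, with a small weight $\epsilon$ on the first, proves (A.1) for $G$.

Next we use

$$\partial_\xi(MM')=(\partial_\xi M)M'+\chi_\xi M\chi_{-\xi}\,\partial_\xi M',$$

$$\partial_\xi(M^{-1})=-\chi_\xi M^{-1}\chi_{-\xi}\,(\partial_\xi M)\,M^{-1},$$

together with $h_{j'}^\epsilon\le2^{\epsilon|j-j'|}h_j^\epsilon$. Decrease $\epsilon$ so that $2^\epsilon\theta<1$. The first identity then shows that (A.1) passes to products, with a larger $\theta<1$. The second, with the decay proved in Lemma 4.1, shows that it holds uniformly for the matrices $F^{(j)}$. It follows for $L$, for $U=LG$, and, by (4.1), for $U^{-1}$.

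Finally, choose a real smooth function $\rho$, supported in the unit ball, with $\rho(0)=1$. Write $\rho(x)=\int\hat\rho(\xi)e^{i\xi\cdot x}d\xi$. For $T=M_{jl}$ and $1\le n\le j$, define

$$T_n=\int\hat\rho(\xi)\,\chi_{\xi/h_n}T\chi_{-\xi/h_n}\,d\xi .$$

The operator $T$ is a multiple of the identity plus an integral operator of finite rank. Passing to $T_n$ keeps the first part and multiplies the kernel of the second by $\rho((x-x')/h_n)$. Thus $T_n$ enlarges supports by at most $h_n$. By (A.1),

$$\|T_n-T\|\le\int|\hat\rho(\xi)|\,\|\partial_{\xi/h_n}T\|\,d\xi\lesssim\theta^{|j-l|}2^{-\epsilon(j-n)} .$$

Set $M_{jl}^{(j)}=T_j$, $M_{jl}^{(n)}=T_n-T_{n+1}$ for $0<n<j$, and $M_{jl}^{(0)}=T-T_1$. These operators sum to $T$ and satisfy the required norm bounds. The support condition for $n=0$ holds because $\Omega$ is bounded. □

*Bibliographic comments.* The use of commutators to transfer off-diagonal decay to an inverse follows Jaffard [9].
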